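\documentclass[12pt,oneside,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\Cay}{Cay}
\newcommand{\geqs}{\geqslant}
\newcommand{\leqs}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[VC-dimension via H\"older's inequality]{The VC-dimension of random subsets of finite groups via H\"older's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rodgers and Sahay proved a law of large numbers for the VC-dimension of the translates of a random subset of a finite group, each element being included independently with a fixed probability $0<p<1$. We give a short, self-contained proof that needs no tiling or covering of the group. The lower and upper bounds both follow from one H\"older-type inequality, and the error term in the upper bound improves to an additive constant.
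\end{abstract}

\maketitle

\section{Introduction}
\label{sec: intro}

\subsection{Random subsets}
This note gives a simpler proof of the theorem of Rodgers and Sahay \cite{RS} on the typical VC-dimension of a random subset of a finite group. We begin with the definitions needed to state it.

Let $G$ be a finite group and let $A,U\subseteq G$. A set $K\subseteq U$ is \emph{cut out} of $U$ if $K=tA\cap U$ for some $t\in G$, and $U$ is \emph{shattered} if each of its subsets is cut out. The largest size of a shattered set is denoted by $\VCdim(A)$. It is the \emph{VC-dimension} \cite{VC} of the family of left translates of $A$. We call $A$ \emph{Bernoulli sampled with parameter $p$} if it contains each element of $G$ independently with probability $p$.

\begin{theorem}[Rodgers--Sahay {\cite[Theorem 1]{RS}}]
\label{thm: RS}
Fix $0<p<1$ and $\eta>0$, and put $r=1/\min(p,1-p)$. If $G$ is a group of order $N\geqs 2$ and $A\subseteq G$ is Bernoulli sampled with parameter $p$, then with probability $1-O(N^{-\eta})$,
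\[
|\VCdim(A)-\log_r N|\leqs 10\log_r\log_r N.
\]
The implied constant depends only on $p$ and $\eta$.
\end{theorem}

Our argument gives the following sharper form.

\begin{theorem}
\label{thm: main}
Under the hypotheses of Theorem~\ref{thm: RS}, with probability $1-O(N^{-\eta})$,
\[
\log_r N-3\log_r\log_r N\leqs \VCdim(A)<\log_r N+5.
\]
The implied constant again depends only on $p$ and $\eta$.
\end{theorem}

Theorem~\ref{thm: RS} follows, since $5\leqs 10\log_r\log_r N$ once $N$ is large in terms of $p$, and smaller $N$ are absorbed by the implied constant.

\subsection{Random Cayley graphs}
The Cayley digraph $\Cay(G,A)$ has an edge from $t$ to $ta$ for all $t\in G$ and $a\in A$. Its out-neighborhoods are the translates $tA$, so the VC-dimension of its family of neighborhoods is $\VCdim(A)$. Hence Theorem~\ref{thm: main} also contains the graph version \cite[Theorem 2]{RS}.

The problem was posed in this language by McDonald, Sahay and Wyman \cite[Section 5.3]{MSW}, who were interested in random models for the Paley graphs. The corresponding problem for Erd\H{o}s--R\'enyi graphs had been studied by Anthony, Brightwell and Cooper \cite{ABC}.

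\subsection{A discussion of the proof}
Fix a set $U$ of size $k$. The difficulty is that the $N$ random sets $tA\cap U$ are dependent. The proof in \cite{RS}, which is the only earlier one we know of, passes to independent subfamilies. A greedy tiling lemma supplies $N/k^2$ disjoint translates of $U$, and this suffices for the lower bound. For the upper bound, a covering lemma of Bollob\'as, Janson and Riordan \cite{BJR} is used to cover the whole family by $O(k^3)$ independent subfamilies. The pigeonhole principle then selects one of them, and Chernoff's inequality is applied to it.

We treat all $N$ translates at once, using only that each element of $G$ lies in $gU$ for exactly $k$ values of $g$. H\"older's inequality then bounds geometric means over the translates as though there were $N/k$ independent trials (Lemma~\ref{lem: holder}). Giving one subset of $U$ weight $0$ proves the lower bound, and giving the subsets of size $k-4$ weight $2$ proves the upper bound. In the second case, shattering requires $\binom k4$ translates that cut out such subsets, while the expected number of these translates is at most $\binom k4Np^{k-4}$. The binomial coefficient cancels in this comparison, which is why the error is a constant.

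From \cite{RS} we keep the reduction to $p\leqs 1/2$, the union bounds in Steps 2 and 4, and the idea of testing shattering on subsets that omit a fixed number of points (ten in that paper). Lemma~\ref{lem: holder} is a special case of an inequality of Finner \cite{Finner}, and we include the standard proof in full. Its use for tail estimates is also well established; see \cite{PRW} and \cite[Appendix A]{DLLSV}. In particular, Steps 1 and 3 are instances of the ``read-$k$'' bounds that Gavinsky, Lovett, Saks and Srinivasan \cite{GLSS} obtained by entropy methods. Our contribution is the observation that this one inequality replaces all of the tiling and covering arguments.

\subsection*{Notation}
Replacing $A$ by $G\setminus A$ replaces each $tA\cap U$ by its complement in $U$, and so does not change which sets are shattered. We therefore assume from now on that $p\leqs 1/2$, and write
\[
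r=1/p\geqs 2,\qquad L=\log_r N,\qquad\text{so that } Np^L=1.
\]
We may also assume that $N$ is large in terms of $p$. Logarithms without a subscript are natural.

\section{A product lemma}
\label{sec: lemma}

Let $U\subseteq G$ have size $k\geqs 1$. For $g\in G$ put
\[
A_g=g^{-1}A\cap U=\{u\in U: gu\in A\}.
\]
The subsets cut out of $U$ are exactly the sets $A_g$. Each $A_g$ is determined by $A\cap gU$, and they all have the same distribution:
\begin{equation}
\label{eq: law}
\Pr[A_g=K]=p^{|K|}(1-p)^{k-|K|}\qquad (K\subseteq U).
\end{equation}

\begin{lemma}
\label{lem: holder}
For every nonnegative function $f$ on the subsets of $U$,
\[
\E\prod_{g\in G}f(A_g)^{1/k}\leqs\big(\E f(A\cap U)\big)^{N/k}.
\]
\end{lemma}

\begin{proof}
Regard random variables as functions of the independent bits $\xi_x=\mathbf 1(x\in A)$, and let $\E_x$ denote the average over $\xi_x$ with the other bits held fixed. Suppose that for each $g\in G$ we have a variable $Y_g\geqs 0$ depending only on the bits indexed by $gU$. Then for every $x\in G$,
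\[
\E_x\prod_{g\in G}Y_g^{1/k}\leqs\prod_{g\in G}(\E_xY_g)^{1/k}.
\]
Indeed, the factors with $g\notin xU^{-1}$ do not involve $\xi_x$, so they come out of the average and appear unchanged on the right. What remains is H\"older's inequality for the $k$ factors with $g\in xU^{-1}$.

Thus replacing every $Y_g$ by $\E_xY_g$ cannot decrease $\E\prod_g Y_g^{1/k}$. The new $Y_g$ is still nonnegative and still depends only on the bits indexed by $gU$. Start with $Y_g=f(A_g)$ and make this replacement once for each $x\in G$. At the end each $Y_g$ has become the constant $\E f(A_g)$, which equals $\E f(A\cap U)$ by \eqref{eq: law}.
\end{proof}

\section{The lower bound in Theorem \ref{thm: main}}
\label{sec: lower}

Let $k=\lceil L-3\log_r L\rceil$. For large $N$ we have $1\leqs k\leqs L$ and $Np^k\geqs pL^3$. Fix any $U\subseteq G$ of size $k$.

\medskip
\noindent\textbf{Step 1:} Given $K\subseteq U$, let $f$ be $0$ at $K$ and $1$ elsewhere. The product in Lemma~\ref{lem: holder} is then the indicator of the event that $K$ is not cut out. Since $p\leqs 1-p$, equation \eqref{eq: law} gives $\E f(A\cap U)\leqs 1-p^k$. Hence
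\begin{equation}
\label{eq: missing}
\Pr[K\text{ is not cut out of }U]\leqs(1-p^k)^{N/k}\leqs e^{-Np^k/k}.
\end{equation}

\medskip
\noindent\textbf{Step 2:} If $\VCdim(A)<k$, then one of the $2^k\leqs N$ subsets of $U$ is not cut out. As $Np^k/k\geqs pL^2$, we obtain
\[
\Pr[\VCdim(A)<k]\leqs Ne^{-pL^2}.
\]
Since $L=\log N/\log r$ with $r$ fixed, this is $O(N^{-\eta})$, which proves the lower bound.

\section{The upper bound in Theorem \ref{thm: main}}
\label{sec: upper}

Now let $k=\lceil L\rceil+5$ and $M=\binom k4$, so that
\begin{equation}
\label{eq: parameters}
Np^{k-4}\leqs p\leqs\frac12,\qquad \frac Mk=\frac{(k-1)(k-2)(k-3)}{24}\geqs\frac{L^3}{24}.
\end{equation}

\medskip
\noindent\textbf{Step 3:} Given $U\subseteq G$ of size $k$, let $f$ be $2$ on its $M$ subsets of size $k-4$, and $1$ elsewhere. By \eqref{eq: law} and \eqref{eq: parameters},
\[
\E f(A\cap U)\leqs 1+Mp^{k-4}\leqs e^{M/(2N)}.
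\]
If $U$ is shattered, each of these $M$ subsets occurs among the $A_g$, so $\prod_g f(A_g)^{1/k}\geqs 2^{M/k}$. Markov's inequality and Lemma~\ref{lem: holder} give
\[
\Pr[U\text{ is shattered}]\leqs 2^{-M/k}e^{M/(2k)}\leqs e^{-L^3/144},
\]
where we used $\log 2-\frac12>\frac16$ and \eqref{eq: parameters}.

\medskip
\noindent\textbf{Step 4:} Subsets of shattered sets are shattered. So if $\VCdim(A)\geqs k$, one of the at most $N^k\leqs r^{L(L+6)}$ sets of size $k$ is shattered. Therefore
\[
\Pr[\VCdim(A)\geqs k]\leqs r^{L(L+6)}e^{-L^3/144}=O(N^{-\eta}).
\]
Outside this event, $\VCdim(A)\leqs\lceil L\rceil+4<L+5$. This completes the proof of Theorem~\ref{thm: main}, and with it that of Theorem~\ref{thm: RS}.\qed

\section{Concluding remarks and further questions}
\label{sec: concluding}

Small changes to the argument address two variants raised in \cite[Remarks 1.2 and 1.8]{RS}.

\begin{remark}
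\label{rem: sparse}
Let $p=p(N)\leqs 1/2$ satisfy $p=N^{-o(1)}$, that is, $L\to\infty$. Then for each fixed $\eta>0$ we still have $\VCdim(A)=(1+o(1))L$ with probability $1-O(N^{-\eta})$. The implied constant now depends on $\eta$ and the function $p$.

For the lower bound, take $k=\lfloor L-3\log_r\log N\rfloor=(1-o(1))L$. Then $Np^k\geqs(\log N)^3$ and $k\leqs\log_2N\leqs 2\log N$. Summing \eqref{eq: missing} over $K$ bounds $\Pr[\VCdim(A)<k]$ by $Ne^{-(\log N)^2/2}$.

For the upper bound, keep $k=\lceil L\rceil+5$ and use the weight $r$ in place of $2$ in Step 3. Now $\E f(A\cap U)\leqs 1+(1-p)M/N$. Since $pe^{1-p}\leqs p^{1/4}$ for $0<p\leqs 1/2$,
\[
\Pr[U\text{ is shattered}]\leqs(pe^{1-p})^{M/k}\leqs p^{L^3/96}=N^{-L^2/96}.
\]
Step 4 then gives $\Pr[\VCdim(A)\geqs k]\leqs N^{L+6-L^2/96}=O(N^{-\eta})$.
\end{remark}

\begin{remark}
The conclusion of Remark~\ref{rem: sparse} also holds, with $p=d/N$, when $A$ is uniform among the subsets of size $d$, provided that $d\leqs N/2$ and $d=N^{1-o(1)}$. This model is the Bernoulli model conditioned on $|A|=d$. Since $d$ is the most likely of the $N+1$ possible values of $|A|$, conditioning multiplies the failure probability by at most $N+1$. It therefore suffices to apply Remark~\ref{rem: sparse} with $\eta+1$ in place of $\eta$.
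\end{remark}

For fixed $p$, Theorem~\ref{thm: main} still leaves a window whose length is of order $\log\log N$. We have not determined whether $\VCdim(A)$ is concentrated on boundedly many values, nor answered the question of limit laws raised in \cite[Section 5]{RS}.

\end{document}
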